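# A Scaling Law for Transformers on a Context-Free Source: Power-Law Limits of Width and Exponential Gains from Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a language model is observed to fall as a power of its size. Existing lower bounds of this form for multi-layer Transformers assume the hardness they need, or use data containing more facts than the model can store. We prove such a bound on one explicit probabilistic context-free grammar with five nonterminals. Every causal Transformer with $L$ layers, $s$ bits of state per token and $\tau$ steps of chain of thought has excess prediction risk at least $(2^Ls(\tau+1))^{-O(L^2)}$. The bound is unconditional, and allows any positional encoding, unlimited context and arbitrary feed-forward maps. Conversely, a Transformer with no positional encoding and no chain of thought attains excess risk $s^{-\Omega(L)}+2^{-s^{\Omega(1)}}$. Thus at fixed depth neither width nor chain of thought beats a power law, and the exponent grows polynomially with depth. Reaching risk $\epsilon$ requires size $\epsilon^{-\Omega(1)}$ at fixed depth, and only size $\mathrm{polylog}(1/\epsilon)$ when depth may grow.

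## 1 Introduction

Backtracking search and recursive syntax both use a last-in-first-out memory, and probabilistic context-free grammars (PCFGs) are the standard model of such data. Transformers improve with size according to empirical power laws [Kaplan et al., 2020]. It is unclear whether the architecture itself forces such slow improvement. We ask: *on a fixed recursive source, how fast can the best achievable risk fall with width, and how does this rate depend on depth?*

Zhang et al. [2026] propose an answer for search trajectories. Their lower bound is the maximum of a width term of order $m^{-1/2}$, a depth term and a distribution-shift term. They conclude that width cannot replace layers. Both capacity terms enter as hypotheses (their Assumptions 4(iii) and 5).

Known unconditional results do not fill this gap. The multi-layer lower bound of Chen et al. [2024] finds one bad input in a family tailored to the size of the model. Under a fixed measure, that input may have exponentially small probability. Parameter counting does not help either, because a fixed grammar has only finitely many parameters to store.

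Our main contribution is a two-sided width–depth law on a single PCFG. Let $\mathcal E(L,s,\tau)$ be the least excess risk of a Transformer with $L$ layers, $s$ bits per token (width times precision) and $\tau$ thought steps. Theorem 1 gives absolute constants $c,C>0$ such that, for $L\ge4$ and $s\ge C$,

$$
\big(2^Ls(\tau+1)\big)^{-CL^2}\ \le\ \mathcal E(L,s,\tau)\ \le\ s^{-cL}+2^{-s^c}.
$$

First, we prove the lower bound. The grammar does not mark its pushes and pops, so the Bayes predictor sums over the possible stack histories. This sum is a product of large matrices determined by the text. We show that *typical* text makes the product hard to approximate, once the lengths of $L+1$ blocks are prescribed. Prescribing these lengths costs only a polynomial factor in probability, which is why the result is a power law.

Second, we prove the upper bound by implementing the matrix product in attention. Width handles any run of short blocks at once, and each long block costs a constant number of layers. Every four additional layers therefore remove another polynomially rare source of error.

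To our knowledge, this is the first unconditional power-law lower bound on the risk of Transformers of every fixed depth, with unlimited context, on a fixed grammar. We do not determine the exact growth of the exponent, which lies between linear and quadratic in $L$.

## 2 Preliminaries and Probabilistic Formulation

### 2.1 The Trajectory Measure

A *letter* is a pair $a=(b(a),\sigma(a))\in\{0,1\}\times\{\pm1\}$, consisting of a bit and a sign. The terminals are the four letters, the separators $\#$ and $?$, and two verdicts $Y_{+1},Y_{-1}$.

**Definition 1 (Hidden-Stack Grammar).** The measure $\mu$ is generated from $\mathsf S$ by the following rules, where $y\in\{\pm1\}$.

| Rule | Probability |
|---|---|
| $\mathsf S\to\mathsf D\,\mathsf J_{+1}$ | $1$ |
| $\mathsf J_y\to a\,\mathsf P\,\mathsf J_{y\sigma(a)}$ | $1/8$ for each letter $a$ |
| $\mathsf J_y\to a\,\mathsf D\ ?\ Y_{y\sigma(a)}$ | $1/8$ for each letter $a$ |
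| $\mathsf P\to a\,\mathsf P\,a'$ | $1/16$ for each pair with $b(a)=b(a')$ |
| $\mathsf P\to\mathsf D\,\#\,\mathsf D$ | $1/2$ |
| $\mathsf D\to\mathsf D\,\mathsf D\,a$ | $1/8$ for each letter $a$ |
| $\mathsf D\to\varepsilon$ | $1/2$ |

In search terms, $\mathsf P$ pushes a sequence of binary choices and later undoes them in reverse order. The symbol $\mathsf D$ writes an irrelevant subtree. This subtree is a critical binary tree, so derivations terminate almost surely.

Every generated string has the form $xY_y$, with prompt

$$x=w_r\,\#\,w_{r-1}\,\#\cdots\#\,w_1\,?$$

We number the *blocks* $w_j$ from the right and put $N_j=|w_j|$. Each block has one *junction*, the letter written by a $\mathsf J$ rule. The verdict $y$ is the product of the junction signs.

Consecutive junctions are joined by a *link* of some length $\ell\ge0$. The $\ell$ bits after the first junction, read rightwards, equal the $\ell$ bits before the second, read leftwards. The remaining letters of a block form two *fillers*, written by $\mathsf D$. Junctions, links and fillers are not marked in $x$.

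The number of blocks equals $r$ with probability $2^{-r}$. Link and filler lengths are independent, with respective laws $2^{-\ell-1}$ and

$$c(a)=\frac1{a+1}\binom{2a}{a}2^{-2a-1}\qquad(a\ge0).$$

Set $c(a)=0$ for negative integers $a$. Standard binomial estimates and the identity $c(a-1)/c(a)=1+3/(2a-1)$ give

$$\tfrac14(a+1)^{-3/2}\le c(a)\le\tfrac12(a+1)^{-3/2},\tag{1}$$

$$1\le\frac{c(a-\ell)}{c(a)}\le1+\frac{4\ell}{a}\qquad(a\ge1,\ 0\le\ell\le a/4).\tag{2}$$

### 2.2 Hypothesis Class and Risk

For an even precision $p$, let $\mathbb F$ consist of the $2^p$ multiples of $2^{-p/2}$ in $[-2^{p/2-1},2^{p/2-1})$. A model of width $m$ keeps a state $h_i\in\mathbb F^m$ at each position. It has *size at most $s$* if $mp\le s$.

A start token precedes the prompt. The initial state is an arbitrary function of the token and its position. Each of the $L$ layers computes

$$
o_{i,e}=\frac{\sum_{j\le i}w_{ije}v_{je}}{\sum_{j\le i}w_{ije}}\quad(1\le e\le m),
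\qquad h_i\leftarrow g\big(h_i,\operatorname{round}(o_i)\big).\tag{3}
$$

The terms are as follows.

- The weight $w_{ije}$ is the exponential of a score, rounded to the nearest element of $\mathbb F$. The score is an arbitrary function of $(i,j,h_i,h_j,e)$.
- The value $v_j\in\mathbb F^m$ is an arbitrary function of $h_j$.
- The sums are exact, and $0/0=0$.
- The tokenwise map $g$ is arbitrary, as in Chen et al. [2024].

These functions may differ between layers. The class includes multi-head attention with absolute encodings, RoPE, ALiBi or any relative bias. We call a model *plain* if it uses no positional encoding, its values are linear, and its scores are dot products of linear projections.

After reading $?$, the model may append $\tau$ *thought* positions. The initial state of each is an arbitrary function of the preceding last-layer states, from $?$ onward. This covers both generated tokens and continuous thoughts. The prediction $f(x)\in[-1,1]$ is an arbitrary function of the last-layer states at $?$ and at the thoughts.

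Let $f^*(x)=\mathbb E_\mu[y\mid x]$. The excess squared risk is

$$\mathcal E(f)=\mathbb E(y-f)^2-\mathbb E(y-f^*)^2=\mathbb E(f-f^*)^2.$$

We write $\mathcal E(L,s,\tau)$ for its infimum over the class. Lower bounds extend to randomized models, with the risk averaged over the random seed.

### 2.3 Risk Decomposition via Transfer Matrices

The *skeleton* $\xi$ of a prompt consists of its block lengths and its bits. For an index $i$ in block $j+1$ and an index $i'$ in block $j$, define

$$
M_j(i,i')=\sum_{\ell\ge0}c(N_{j+1}-i-\ell)\,c(i'-1-\ell)\,
\mathbf 1\big[b_{j+1}(i+t)=b_j(i'-t)\text{ for }1\le t\le\ell\big].\tag{4}
$$

Since $c$ is a probability distribution, all row and column sums of $M_j$ are at most $1$. Put $\alpha(i)=c(i-1)$ on block $r$ and $\beta(i)=c(N_1-i)$ on block $1$. With $\sigma_j$ the sign vector of block $j$, set

$$
Z_\xi(\sigma)=\alpha^\top\operatorname{diag}(\sigma_r)M_{r-1}\operatorname{diag}(\sigma_{r-1})\cdots M_1\operatorname{diag}(\sigma_1)\beta .
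$$

**Lemma 1 (Bayes Predictor).** Given $\xi$, the signs are independent and uniform. Moreover,

$$f^*(x)=\frac{Z_\xi(\sigma)}{Z_\xi(\mathbf 1)},\qquad \mu(\xi)=2\cdot4^{-r}\,2^{-\sum_jN_j}Z_\xi(\mathbf 1).$$

Consequently, for every choice of $r$ and $N_1,\dots,N_r$,

$$\mathbb E_\mu|f-f^*|\ \ge\ 2\cdot4^{-r}\,\mathbb E\big|Z_\xi(\sigma)-Z_\xi(\mathbf 1)f(x)\big|,\tag{5}$$

where the right-hand expectation uses uniform bits and signs with these block lengths.

*Proof.* Fix a prompt, its junctions and its link lengths. Multiplying the rule probabilities gives $2^{-r}2^{-(r-1)}4^{-\sum N_j}$ times the product of $c$ over the $2r$ filler lengths, provided the link bits match. Otherwise the probability is zero. This expression does not depend on the signs.

Summing the filler products over junctions and links gives $Z_\xi(\mathbf 1)$. Inserting the product of the junction signs gives $Z_\xi(\sigma)$. Restricting the expectation to the chosen lengths gives (5). ∎

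## 3 Limits of Width and Gains from Depth

By (5), it suffices to show that $Z_\xi$ is hard to approximate on uniformly random text, for one choice of block lengths.

### 3.1 Causal Attention and the Correlation Bound

Split the $n$ positions, from left to right, into nonempty intervals $I_{L+1},\dots,I_1,I_0$. Put $t_j=|I_0|+\dots+|I_j|$. Let $X_1,\dots,X_{L+1}$ be independent random variables with finite ranges. Suppose the initial states on $I_j$ are a function of $X_j$, and those on $I_0$ are fixed.

For $j\le L$, take a pair $(X_j^0,X_j^1)$ of independent copies of $X_j$. For a real function $\Psi$, define

$$\Delta_j=\sum_{\omega\in\{0,1\}^j}(-1)^{|\omega|}\,\Psi(X_1^{\omega_1},\dots,X_j^{\omega_j},X_{j+1},\dots,X_{L+1}).$$

**Lemma 2 (Correlation Bound).** Let $B\ge6s\log_2n$ and $\epsilon_j=2^{-4^jBt_{j-1}}$. Let $G_j$ be an event determined by the first $j$ pairs, with $G_0$ certain. Suppose that:

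(a) for $1\le j\le L$ and every value of the first $j-1$ pairs in $G_{j-1}$, the conditional probability that $G_j$ fails is at most $\epsilon_j$;

(b) for every value of the $L$ pairs in $G_L$, we have $|\mathbb E_{X_{L+1}}e^{\mathrm i\Delta_L}|\le\epsilon_{L+1}$.

Let $W$ be the last-layer states on $I_0$ of any $L$-layer model of size at most $s$. Then every complex function $\varphi$ with $|\varphi|\le1$ satisfies

$$\big|\mathbb E[e^{\mathrm i\Psi}\varphi(W)]\big|\le2^{-Bt_0}.$$

*Proof Sketch.* One application of Cauchy–Schwarz removes the top layer. It doubles the number of runs and extends the observed suffix by one interval. After $L$ steps only initial states remain. See Appendix A.

### 3.2 Capacity Limits: The Hidden-Stack Bottleneck

Condition (a) demands exponentially small failure probabilities. The matrices $M_j$ are dense, because any two positions are joined by the empty link. We must therefore rule out cancellation among many possible stack histories. The next lemma does so. Write $\operatorname{lcp}$ for the length of the longest common prefix.

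**Lemma 3 (Spreading).** Let $U=\{0,1\}^q$ and

$$A(v,u)=\sum_{\ell=0}^{\operatorname{lcp}(u,v)}(1+e_{vu\ell})+\kappa_v\mathbf 1[u=v],
\qquad 0\le e_{vu\ell}\le\frac1{4|U|},\quad\kappa_v\ge0.$$

Let $a\in\mathbb R^U$ satisfy $|a_u|\ge\lambda>0$ on a set $Q\subseteq U$. Let the $d_u$ be independent, each the difference of two independent uniform signs. With probability at least $1-2^{-|Q|/3}$, at least $|Q|/10$ coordinates of $A\operatorname{diag}(d)a$ have modulus at least $\lambda/(2|U|)$.

**Lemma 4 (Width and Thought Bound).** There is an absolute constant $C$ such that, for all $L\ge1$, $s\ge2$ and $\tau\ge0$, every model in the class satisfies

$$\mathbb E_\mu|f-f^*|\ge\big(2^Ls(\tau+1)\big)^{-CL^2}.$$

*Proof Sketch.* Let the last $L$ block lengths decrease geometrically. Typical bits give each $M_j$ many submatrices of the form in Lemma 3. The difference $\Delta_L$ of $Z_\xi$ then has many coefficients that are not too small. A long first block repeats these coefficients at every dyadic scale, which gives (b). See Appendix B.

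### 3.3 Forward Inference by Depth

**Lemma 5 (Depth Construction).** There are absolute constants $c,C>0$ such that, for $L\ge4$ and $s\ge C$, some plain $L$-layer model of size at most $s$, with $\tau=0$, has

$$\mathcal E(f)\le s^{-cL}+2^{-s^c}.$$

*Proof Sketch.* Each position stores one coordinate of the partial product defining $Z_\xi$. Two layers advance this product across one long block or one whole run of short blocks. See Appendix C.

## 4 The Main Bound

**Theorem 1 (The Width–Depth Scaling Law).** There are absolute constants $c,C>0$ such that the measure of Definition 1 satisfies

$$\mathcal E(L,s,\tau)\ \ge\ \big(2^Ls(\tau+1)\big)^{-CL^2}\qquad(L\ge1,\ s\ge2,\ \tau\ge0),\tag{LB}$$

$$\mathcal E(L,s,\tau)\ \le\ s^{-cL}+2^{-s^c}\qquad(L\ge4,\ s\ge C,\ \tau\ge0).\tag{UB}$$

*Proof.* Since $\mathcal E(f)\ge(\mathbb E|f-f^*|)^2$, Lemma 4 gives (LB). Lemma 5 gives (UB), because a model may ignore its thoughts. ∎

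**Corollary 1 (Depth Sets the Exponent).** For every $L\ge4$,

$$cL\le\liminf_{s\to\infty}\frac{\log(1/\mathcal E(L,s,0))}{\log s}\le\limsup_{s\to\infty}\frac{\log(1/\mathcal E(L,s,0))}{\log s}\le CL^2.$$

Allowing $\tau\le s^a$ thoughts leaves the upper limit at most $C(1+a)L^2$.

**Corollary 2 (Exponential Advantage of Depth).** As $\epsilon\to0$:

1. At depth $L$, excess risk $\epsilon$ requires $s(\tau+1)\ge2^{-L}\epsilon^{-1/(CL^2)}$.
2. Excess risk $\epsilon$ is attained with $L=O(\log(1/\epsilon))$, $s=\mathrm{polylog}(1/\epsilon)$ and $\tau=0$.
3. If $s,\tau\le\mathrm{polylog}(1/\epsilon)$, then $L=\Omega(\log^{1/3}(1/\epsilon))$ is necessary.

**Corollary 3 (Cross-Entropy and Generation).** Let $q$ be the distribution on strings generated by an $L$-layer model of size at most $s$, whose next-token probabilities are any function of its current last-layer state. Then

$$\mathrm{KL}(\mu\,\|\,q)\ge\tfrac12(2^Ls)^{-CL^2},\qquad \mathrm{TV}(\mu,q)\ge\tfrac18(2^Ls)^{-CL^2}.$$

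**What produces the power law.** The grammar combines heavy-tailed lengths with a hidden derivation. Removing either feature removes the power law.

**Proposition 1.**

(i) For any source of pairs $(x,y)$ over a finite alphabet whose prompt length has an exponential tail, two plain layers attain excess risk $2^{-s^{\Omega(1)}}$. This includes halting finite-state sources and subcritical PCFGs.

(ii) If the junction letters of Definition 1 are marked, one plain layer attains excess risk $2^{-\Omega(s)}$.

The marked and unmarked grammars have the same derivation trees. No statistic of tree shape, including nesting depth, distinguishes them. Their scaling laws differ because of the reader's uncertainty about the stack. Appendix D proves the corollaries and the proposition.

## 5 Related Work

**Scaling laws.** Power laws have been derived from heavy-tailed collections of facts or skills [Hutter, 2021; Michaud et al., 2023]. A recent preprint [arXiv:2612.25899] proves upper and minimax lower bounds for causal Transformers by relating interpolation capacity to context probabilities. Gaitonde et al. [2026] prove scaling laws for hierarchical sources under a bounded context. Our source is fixed and known to the model, and neither context nor tokenwise computation is limited. The question of a joint width–depth risk bound on recursive traces comes from Zhang et al. [2026]. Theorem 1 proves, on our source, their conclusion that depth is the more valuable resource. The form of the law differs from theirs, since depth sets the exponent of the width term.

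**Transformers and grammars.** Hahn [2020] proves limits on Dyck languages for hard attention and for smooth models of fixed size. Yao et al. [2021] give efficient constructions for bounded nesting. Limits derived from $\mathrm{TC}^0$ [Merrill and Sabharwal, 2023] depend on open circuit separations. Upper bounds are known for the inside–outside algorithm [Zhao et al., 2023], for bounded-depth grammars [Nandakumar et al., 2026], and for recognition with logarithmic depth and polynomial padding [Jerad et al., 2026].

**Communication methods.** The closest lower bound is that of Chen et al. [2024]. They show that $L$ layers need size $n^{2^{-O(L)}}$ to solve a composition task on every input of length $n$. We borrow their division of the prompt into shrinking intervals and their summary of attention by partial sums. Iterated Cauchy–Schwarz is the method of Babai et al. [1992]. The interval expansions in Appendix C follow the fast multipole idea of Greengard and Rokhlin [1987]. Recovering positions from a start token follows Kazemnejad et al. [2023].

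## 6 Conclusion and Limitations

On one small context-free grammar, every fixed-depth causal Transformer is limited to a power law in width and in chain-of-thought length. Additional layers raise the exponent without bound.

**Limitations and future work.** The gap between $L$ and $L^2$ remains open, and the constants are far from practical. The grammar is designed for the proof and has infinite expected length. Our losses are per string, not per token of a stationary stream.

The lower bound uses causal masking and finite precision, and places all thoughts after the prompt. For sampled thoughts it bounds the error of the reported prediction, not of the marginal over all possible thoughts. The upper bound uses general tokenwise maps and makes no claim about training.

## Appendix A: Proof of the Correlation Bound

Consider the contribution of one interval to one coordinate of (3). Its numerator takes at most $n2^{2p}$ values, and its denominator at most $n2^p$. A position's state together with all these partial sums therefore takes at most

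$$2^{4mp+2m\log_2n}\le2^B$$

values.

Fix values of the first $j$ pairs. Run the model once for each $\omega\in\{0,1\}^j$, using the same $X_{j+1},\dots,X_{L+1}$ in all runs. Let $W_j$ collect the states on $I_0\cup\dots\cup I_j$ after $L-j$ layers in these runs. Define

$$\rho_j=\mathbb E\,\big|\mathbb E[e^{\mathrm i\Delta_j}\mid W_j]\big|\le1 .$$

This is a function of the fixed pairs. Let $b_j$ be its maximum over $G_j$, and put $a_j=4^jBt_j$. We prove $b_j\le2^{-a_j}$ by downward induction. The case $j=0$ is the lemma.

For $j=L$, the variable $W_L$ consists of initial states determined by the fixed pairs. Hence $b_L\le\epsilon_{L+1}\le2^{-a_L}$ by (b).

Let $j<L$, and write $X=X_{j+1}$ and $X'=(X_{j+2},\dots,X_{L+1})$. For each of the $2^j$ runs and each of the last $t_j$ positions, record:

- its state after $L-j-1$ layers;
- the partial sums that it receives from $I_{j+1}$ in layer $L-j$.

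Call this record $V$. It takes at most $2^{2^jBt_j}\le2^{a_j}$ values.

By causality, all states to the left of $I_{j+1}$ are functions of $X'$. Their contributions to the last $t_j$ positions in layer $L-j$ are thus determined by $(V,X')$. The remaining contributions are determined by $V$. So $W_j$ is a function of $(V,X')$, and

$$\rho_j\le\mathbb E_{X'}\sum_v\big|\mathbb E_X\big[e^{\mathrm i\Delta_j}\mathbf 1[V=v]\big]\big|.$$

Apply Cauchy–Schwarz and expand the square using two copies of $X$:

$$\rho_j^2\le2^{a_j}\,\mathbb E_{X^0,X^1}\mathbb E_{X'}\Big[e^{\mathrm i\Delta_{j+1}}\,\mathbf 1\big[V(X^0,X')=V(X^1,X')\big]\Big].$$

Both records are computed from states on $I_0\cup\dots\cup I_{j+1}$ after $L-j-1$ layers. The indicator is therefore a function of $W_{j+1}$, and the inner expectation has modulus at most $\rho_{j+1}$.

By (a), the induction hypothesis and $a_{j+1}\ge4a_j$,

$$b_j^2\le2^{a_j}(\epsilon_{j+1}+b_{j+1})\le2^{a_j}\cdot2^{1-4a_j}\le2^{-2a_j}.\qquad∎$$

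**Remark.** The proof uses only that an interval's contribution to a position has a short summary computed from the current states. A maximum of finite-precision scores also has such a summary. Subtracting the largest score before rounding the weights thus counts as one extra layer per layer, and changes only the constant in (LB).

## Appendix B: Proofs of Capacity Bounds

### B.1 Proof of Lemma 3

Let $P_\ell(v,u)=\mathbf 1[\operatorname{lcp}(u,v)\ge\ell]$. Each $P_\ell$ is positive semidefinite, and $P_q=I$. The matrix $P=\sum_{\ell=0}^qP_\ell$ has row sums at most $2|U|$.

The perturbation formed by the $e_{vu\ell}$ is entrywise between $0$ and $P/(4|U|)$. Its row and column sums, and hence its operator norm, are at most $1/2$. Therefore

$$z^\top Az\ge\tfrac12\|z\|_2^2\qquad(z\in\mathbb R^U).$$

Call a coordinate of $A\operatorname{diag}(d)a$ *small* if its modulus is below $\lambda/(2|U|)$. Fix $S\subseteq Q$ and condition on $d$ outside $S$. We claim that at most one assignment of $d$ on $S$ makes every coordinate in $S$ small.

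Suppose two assignments $d\ne d'$ do so. The vector $z=\operatorname{diag}(d-d')a$ is supported on $S$ and has norm at least $2\lambda$. The displayed inequality gives $\|(Az)_S\|_2\ge\lambda$. But every coordinate of $(Az)_S$ has modulus below $\lambda/|U|$, a contradiction.

Each assignment has probability at most $2^{-|S|}$. There are at most $2^{0.47|Q|}$ subsets of $Q$ of size above $0.9|Q|$. A union bound gives failure probability at most $2^{-0.43|Q|}\le2^{-|Q|/3}$. ∎

### B.2 Proof of Lemma 4

**Step 1: Parameters.** Let $K=2^k$ be the least power of $4$ above $(C_0^Ls(\tau+1))^4$. For a sufficiently large absolute constant $C_0$,

$$\sqrt K\ \ge\ 10^9\,80^LL^2k^2s(\tau+1).\tag{6}$$

Put

$$\gamma=K^{-3L},\qquad\eta_j=\gamma^{3j},\qquad\eta=\eta_{L+1},\qquad T_0=K^{L+2},\qquad H=K^{L+4}/\eta\le K^{23L^2}.$$

Take $r=L+1$ blocks, with $N_j=K^{j+1/2}$ for $j\le L$ and $N_{L+1}=H$. By (1), $c(a)\ge\gamma$ for $0\le a\le N_L$.

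Let $I_0$ consist of $?$ and the thoughts. Let $I_j$ consist of block $j$ and the separator or start token before it. Then $t_j\le2K^{j+1/2}$ for $0\le j\le L$, and $n\le2H$. We may take $B=144sL^2k$ in Lemma 2. By (6),

$$\epsilon_j\ \ge\ 2^{-10^{-5}20^{-L}K^j}\qquad(1\le j\le L+1).\tag{7}$$

**Step 2: A typical skeleton.** For $j\le L$, let $U_j=\{0,1\}^{jk}$. Pack the middle half of block $j$ with disjoint slots of length $2jk+1$. There are at least $N_j/(8Lk)$ slots.

The *left word* of a slot consists of the $jk$ bits before its centre, read leftwards. Its *right word* consists of the first $(j-1)k$ bits after its centre. Let $p_j(u)$ be the centre of the first slot with left word $u$. We call these positions *selected*.

For uniform bits, the following hold together with probability at least $1/2$.

- **(S1)** The position $p_j(u)$ exists for every $j\le L$ and $u\in U_j$.
- **(S2)** For $j<L$, every $v\in U_j$ is the right word of at least $K/2$ selected positions in block $j+1$.
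- **(S3)** For every power of two $T\in[T_0,H/4]$, every word of $Lk+1$ bits immediately follows at least $K$ positions in the range $(T,2T]$ of block $L+1$.

For (S1), the failure probability in one block is at most $K^Le^{-\sqrt K/(8Lk)}\le K^{-L}$.

For (S2), selection depends only on left words, so the selected right words remain independent and uniform. Each count has mean $K$. By Chernoff's bound it falls below $K/2$ with probability at most $e^{-K/8}$.

For (S3), use disjoint windows of length $Lk+2$. Each count is at least a binomial variable of mean at least $2K$, and falls below $K$ with probability at most $e^{-K/4}$.

The total failure probability is at most

$$LK^{-L}+LK^Le^{-K/8}+2K^L(\log_2H)e^{-K/4}<\tfrac12 .$$

Fix a skeleton satisfying (S1)–(S3). Also fix arbitrarily all unselected signs in blocks $1,\dots,L$. Let $X_j$ be the selected signs of block $j$ for $j\le L$, and let $X_{L+1}$ be all signs of block $L+1$. We apply Lemma 2 to

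$$\Psi=\theta Z_\xi(\sigma),\qquad\theta=(T_0H)^{3/2}/\eta\le H^4 .$$

Let $d_j=\sigma_j^0-\sigma_j^1$, which vanishes off the selected positions. Define

$$z_1=\beta,\qquad z_{j+1}=M_j\operatorname{diag}(d_j)z_j .$$

Since $Z_\xi$ is linear in each $\sigma_j$,

$$\Delta_L=\theta\sum_{i=1}^Hc(i-1)\,z_{L+1}(i)\,\sigma_{L+1}(i).\tag{8}$$

The row-sum bound on $M_j$ gives $\|z_j\|_\infty\le2^{j-1}$.

**Step 3: Condition (a) for $j<L$.** Let

$$Q_j=\{u\in U_j:|z_j(p_j(u))|\ge\eta_j\}.$$

For $0\le j<L$, define $G_j$ as the event $|Q_{j+1}|\ge20^{-j}K^{j+1}$. Since $\beta\ge\gamma$, we have $Q_1=U_1$, so $G_0$ is certain.

Fix $1\le j<L$ and values of the earlier pairs in $G_{j-1}$. By (S2), block $j+1$ contains $K/2$ disjoint families $(i_v)_{v\in U_j}$ of selected positions, where $i_v$ has right word $v$. For one such family, put

$$A(v,u)=\frac{M_j(i_v,p_j(u))}{c(N_{j+1}-i_v)\,c(p_j(u)-1)},\qquad a_u=c(p_j(u)-1)\,z_j(p_j(u)).$$

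If $u\ne v$, the matching link lengths in (4) are exactly $0,\dots,\operatorname{lcp}(u,v)$. If $u=v$, lengths above $jk$ add a nonnegative diagonal term. Selected positions lie in the middle halves of their blocks. So (2) and (6) place every term with $\ell\le jk$ between $1$ and

$$(1+16Lk/N_j)^2\le1+1/(4K^j).$$

Thus Lemma 3 applies with $Q=Q_j$ and $\lambda=\gamma\eta_j$. Except with probability $2^{-|Q_j|/3}$, at least $|Q_j|/10$ members of the family satisfy

$$|z_{j+1}(i_v)|\ge\gamma\cdot\frac{\gamma\eta_j}{2K^j}\ge\eta_{j+1}.$$

If this holds for all $K/2$ families, then $|Q_{j+1}|\ge K|Q_j|/20$, and $G_j$ holds. By (6) and (7), the failure probability is at most

$$K\,2^{-20^{1-j}K^j/3}\le2^{-20^{-L}K^j}\le\epsilon_j .\tag{9}$$

**Step 4: Condition (a) for $j=L$.** For $v\in U_L$, define

$$\psi(v)=\sum_{u\in U_L}\ \sum_{\ell=0}^{\operatorname{lcp}(u,v)}c(p_L(u)-1-\ell)\,d_L(p_L(u))\,z_L(p_L(u)).\tag{10}$$

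The absolute values of these terms sum to at most $(Lk+1)2^L\le K$. Let $G_L$ be the event that $|\psi(v)|\ge\eta$ for at least $20^{-L}K^L$ words $v$.

Apply Lemma 3 as in Step 3, now with

$$A(v,u)=\sum_{\ell\le\operatorname{lcp}(u,v)}\frac{c(p_L(u)-1-\ell)}{c(p_L(u)-1)} .$$

Its threshold is $\gamma\eta_L/(2K^L)\ge\eta$. On $G_{L-1}$ we have $|Q_L|/10\ge20^{-L}K^L$. So $G_L$ fails with probability at most the bound (9) for $j=L$.

**Step 5: Condition (b).** Fix pairs in $G_L$ and a word $v$ with $|\psi(v)|\ge\eta$. Extend $v$ by one bit, chosen to differ from the bit at distance $Lk+1$ to the left of $p_L(v)$. Call the result $v^+$.

Suppose a position $i\le H/2$ of block $L+1$ is followed by $v^+$. Its longest match with each $p_L(u)$ is then exactly $\operatorname{lcp}(u,v)$. Comparing (4) with (10) and using (2),

$$\left|\frac{z_{L+1}(i)}{c(H-i)}-\psi(v)\right|\le\frac{8Lk}{H}\,K\le\frac\eta4 .\tag{11}$$

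For a power of two $T$, put

$$\zeta(T)=\theta(TH)^{-3/2}|\psi(v)|=(T_0/T)^{3/2}\,|\psi(v)|/\eta .$$

We have $\zeta(T_0)\ge1$ and $\zeta(H/4)\le4/K$. Doubling $T$ divides $\zeta$ by less than $3$. Hence some power of two $T\in[T_0,H/4]$ has $\zeta(T)\in[1/3,1]$.

By (S3), at least $K$ positions $i\in(T,2T]$ are followed by $v^+$. For these positions, (1) gives

$$T^{3/2}c(i-1)\in[\tfrac1{12},\tfrac12],\qquad H^{3/2}c(H-i)\in[\tfrac14,\tfrac32].$$

Together with (11), this places the modulus of the coefficient of $\sigma_{L+1}(i)$ in (8) within $[1/192,1]$.

Distinct words $v$ give distinct positions. There are therefore at least $20^{-L}K^{L+1}$ such coefficients. The expectation of $e^{\mathrm i\Delta_L}$ over $X_{L+1}$ is the product of the cosines of all coefficients. Since $0\le\cos t\le e^{-t^2/2}$ for $|t|\le1$,

$$|\mathbb E_{X_{L+1}}e^{\mathrm i\Delta_L}|\le2^{-10^{-5}20^{-L}K^{L+1}}\le\epsilon_{L+1}.$$

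**Step 6: Thoughts and conclusion.** There are at most $2^{s\tau}$ sequences $w$ of initial thought states. Let $W^w$ be the last-layer states on $I_0$ when these initial states are fixed to $w$.

The event that the model itself generates $w$ is determined by $W^w$: check each thought against the preceding last-layer states. On this event, $f$ is also a function of $W^w$. Applying Lemma 2 to each $w$ and summing gives

$$\Big|\mathbb E\,e^{\mathrm i\theta(Z_\xi(\sigma)-Z_\xi(\mathbf 1)f)}\Big|\le2^{s\tau}2^{-B(\tau+1)}\le\tfrac12 .$$

As $|e^{\mathrm it}-1|\le|t|$, it follows that

$$\mathbb E\,|Z_\xi(\sigma)-Z_\xi(\mathbf 1)f|\ge\frac1{2\theta}.$$

This holds for every choice of the unselected signs and for at least half of the skeletons. By (5),

$$\mathbb E_\mu|f-f^*|\ge\frac{4^{-(L+1)}}{2\theta}\ge K^{-93L^2}.$$

Finally, $K\le(2^Ls(\tau+1))^{O(1)}$ with an absolute constant. ∎

## Appendix C: Proof of the Depth Construction

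### C.1 Exact Lookup

**Lemma 6 (Lookup).** Let $p\ge16$, and suppose there are at most $2^{p/8}$ positions. Suppose each position after the start token holds a $q$-bit query, a $q$-bit key and an integer value of modulus at most $2^{p/4}$. One plain head, using $O(q+1)$ coordinates, lets each position recover the exact sum of the values at or before it whose keys equal its query.

*Proof.* The Hamming distance between bit vectors $u,v$ is $\langle(u,\mathbf 1-u),(\mathbf 1-v,v)\rangle$. Use $-p$ times this distance as the score, and give the start token the zero key vector. The rounded weights are $1$ on matches and on the start token, and $0$ elsewhere.

Give the start token the value vector $(0,1)$, and every other position the vector $(\text{value},0)$. If there are $h$ matches with sum $S$, the output is $(S,1)/(h+1)$, up to an error of $2^{-p/2-1}$ per coordinate. The second coordinate determines $h$. The first then determines the integer $S$. ∎

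Empty keys give prefix counts. Using positions as keys lets a token read any earlier position.

### C.2 Proof of Lemma 5

Put $R=\lfloor s^{1/10}\rfloor$, $g=\lfloor L/4\rfloor-1$ and $d=6R^2$. We may assume that $R$ exceeds a large absolute constant.

**Step 1: Regular prompts.** Call a block *long* if it has more than $R^4$ letters, and *short* otherwise. Call $x$ *regular* if $r\le R$, $|x|<2^R$, and at most $g$ blocks are long.

The event $r>R$ and the event that some link exceeds $R$ each have probability at most $2^{-R}$. Outside these events:

- the inequality $|x|\ge2^R$ forces some filler to have length at least $2^R/(4R)$;
- a long block has a filler of length at least $R^4/3$.

By (1), a filler has length at least $a$ with probability at most $a^{-1/2}$. Independence of the fillers and a union bound give

$$\Pr[|x|\ge2^R]\le2^{-R/3},\qquad\Pr[x\text{ is not regular}]\le2^{-R/3}+(4/R)^{g+1}.\tag{12}$$

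**Step 2: Truncating links.** Define $\tilde Z$ by restricting (4) to $\ell\le R$. The ratio $\tilde f=\tilde Z(\sigma)/\tilde Z(\mathbf 1)$ is the expectation of $y$ given $x$ and the event that all links have length at most $R$. Hence

$$\mathbb E|\tilde f-f^*|\le2\Pr[\text{some link exceeds }R]\le2^{1-R}.$$

On a regular prompt, a single parse with empty links shows that $\tilde Z(\mathbf 1)\ge2^{-4R^2}$. It suffices to compute $\tilde Z(\sigma)$ and $\tilde Z(\mathbf 1)$ within $2^{-5R^2}$. Their ratio, clipped to $[-1,1]$, is then within $4\cdot2^{-R^2}$ of $\tilde f$. We describe the first computation. The second runs in parallel with all signs set to $1$.

**Step 3: The recursion.** Give each letter a register $F$. In the leftmost block its target value is $\alpha$. For a letter at absolute position $t'$, with index $i'$ in a later block, the target is

$$F(t')=\sum_{\ell=0}^Rc(i'-1-\ell)\sum_tc(t_*-t)\,\sigma(t-\ell)F(t-\ell).\tag{13}$$

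Here $t_*$ is the last position of the preceding block. The inner sum is over $t$ such that both $t-\ell$ and $t$ lie in that block, and the bits at $t-\ell+1,\dots,t$ equal those at $t'-1,\dots,t'-\ell$.

At the token $?$, the inner sum for $\ell=0$ is $\tilde Z(\sigma)$. Since column sums are at most $1$, the targets lie in $[-1,1]$, and the recursion does not increase errors in the maximum norm. Registers are stored as multiples of $2^{-d}$, clipped to $[-1,1]$.

**Step 4: Evaluating the recursion by attention.** Position $t$ does not know $t_*$, so it cannot supply the factor $c(t_*-t)$. We separate this factor by local polynomial expansions. The integral formula for Catalan numbers gives

$$c(a)=\frac1\pi\int_0^1u^a\sqrt{\frac{1-u}{u}}\,du .$$

The right side is analytic for $\operatorname{Re}a>-1/2$, and has modulus at most $1/2$ for $\operatorname{Re}a\ge0$.

Partition $\{0,\dots,t_*\}$ into the maximal dyadic intervals $J$ satisfying $|J|-1\le t_*-\max J$. Maximality gives $t_*-\max J<3|J|$, so there are at most three intervals of each length.

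On a nonsingleton $J$, the variable $a=t_*-t$ stays within $a_0/2$ of its midpoint $a_0$. Apply Cauchy's estimates on the disc of radius $a_0$ about $a_0$. The Taylor polynomial of degree $d$ then approximates $c(t_*-t)$ within $2^{-d}$ on $J$. Singletons need no approximation.

It is therefore enough for $t'$ to obtain the integer moments

$$\sum_{t\in J,\ t\text{ matching}}2^d\sigma(t-\ell)F(t-\ell)\,t^\nu\qquad(0\le\ell\le R,\ 0\le\nu\le d).$$

Each moment is one application of Lemma 6. The key consists of the block number, the index $\lfloor t/|J|\rfloor$ and the last $\ell$ bits. The value is set to zero unless $t-\ell$ and $t$ are letters of the same block. There are $O(R^4)$ such heads.

The tokenwise map combines the moments and rounds the result. This evaluates (13) with new error at most $2^{R+2-d}$. After at most $R+1$ steps, the total error is below $2^{-5R^2}$.

**Step 5: The layer schedule.** The first layer computes positions and counts separators. The second finds the separator opening each block and initializes the registers of the leftmost block. All other registers start at zero.

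Each subsequent *round* has two layers. In the first, every position reads the tokens and registers at two sets of positions:

- the $R$ positions before it;
- the $3R^5$ positions before its opening separator, where $?$ counts as its own opening separator.

In the second layer, it collects the moments of Step 4.

If the preceding block is long, the position updates its register from these moments. Otherwise, it has read the entire maximal run of short blocks ending at the preceding block. It then iterates (13) inside its tokenwise map, starting from the registers of the first block of that run.

Each round thus extends the correctly computed prefix across one long block or one maximal run of short blocks. A regular prompt needs at most $2g+1$ rounds. The total number of layers is $2+2(2g+1)\le L$.

There are $O(R^5)$ heads per layer, each using $O(R)$ coordinates. All integer values have $O(R^3)$ bits. So $m=O(R^6)$ and $p=O(R^3)$ suffice, and $mp\le s$.

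Finally, $\mathcal E(f)\le2\,\mathbb E|f-f^*|$. Combining Step 2 with (12),

$$\mathcal E(f)\le4(4/R)^{\lfloor L/4\rfloor}+O(2^{-R/3})\le s^{-cL}+2^{-s^c}.\qquad∎$$

## Appendix D: Proofs of the Corollaries and Proposition

**Corollaries 1 and 2.** Corollary 1 follows by taking logarithms in Theorem 1.

For Corollary 2, rearranging (LB) gives item 1. For item 2, choose $s$ and $L$ so that each term of (UB) is at most $\epsilon/2$. For item 3, (LB) gives

$$CL^2\big(L+O(\log\log(1/\epsilon))\big)\ge\log_2(1/\epsilon).\qquad∎$$

**Corollary 3.** Put $f(x)=2q(Y_{+1}\mid x)-1$. The two conditional next-token distributions at $x$ have total variation distance at least $|f-f^*|/2$. The chain rule and Pinsker's inequality give $\mathrm{KL}(\mu\|q)\ge\mathcal E(f)/2$.

By the triangle inequality, the $\mu$-average of that conditional distance is at most $2\,\mathrm{TV}(\mu,q)$. Hence

$$\mathrm{TV}(\mu,q)\ge\tfrac14\mathbb E|f-f^*|\ge\tfrac18\mathcal E(f).$$

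Now apply (LB) with $\tau=0$. ∎

**Proposition 1.** For (i), take $R=\lfloor s^{1/4}\rfloor$. One layer computes positions. A second layer, with $R$ lookup heads, lets the last position read any prompt of length at most $R$ and output $f^*(x)$. The size is $O(R^3)\le s$, and the excess risk is at most $4\Pr[|x|>R]$.

For (ii), take constant width and $p=\Theta(s)$. By Lemma 6, one layer counts the marked letters with negative sign whenever $|x|<2^{p/8}$. The parity of this count determines $y$. The first inequality of (12), with $R=\lfloor p/8\rfloor$, bounds the remaining probability by $2^{-\Omega(s)}$. ∎
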